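# Learning Partitioned Markov Networks at the Mutual Information Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We recover the edges that join two groups of variables in a Markov network, while the interactions inside each group remain unspecified. The sample size is governed by the mutual information $I$ between the groups. With $m$ variables and $s$ inter-group edges of strength at least $\theta_{\min}$, a sequence of convex programs finds the exact edge set from $O\big(e^{I}(\theta_{\min}^{-2}+s^2)\log m\big)$ samples under population moment conditions. If we only assume that conditional probabilities are bounded below and features are non-degenerate, the same holds with $s^6$ in place of $s^2$. Neither incoherence nor a bounded density ratio is required. The rate $e^I\theta_{\min}^{-2}\log m$ is minimax optimal for weak edges, and the exponent of $e^I$ cannot be lowered under either set of conditions.

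## 1 Introduction

A Markov network (MN) describes the conditional independence relations of a random vector by a graph. Often the variables fall into two groups $X$ and $Y$, such as two parties in a legislature, and only the edges between the groups matter. Liu, Suzuki, Sugiyama and Fukumizu (2016) named this object a partitioned Markov network (PMN).

One could learn the whole MN and discard most of it. Node-wise methods do so without incoherence conditions (Bresler, 2015; Klivans & Meka, 2017; Wu et al., 2019). However, they need a model of bounded order for every interaction, including those inside the groups.

Liu et al. (2016) instead fit a sparse pairwise model to the partitioned ratio (PR) $r=p(x,y)/(p(x)p(y))$. Their main result, Theorem 5, assumes dependency, incoherence and smoothness conditions on the sample objective, together with bounds $0<C_{\min}\le r\le C_{\max}$. It gives exact recovery when
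$$n\gtrsim \big(s\,\theta_{\min}^{-2}+s^2\big)\log m .$$
In their proof, the first term carries a constant of order at least $C_{\max}^4$. This can be enormous even when the groups are nearly independent. For $s$ independent pairs of spins with weight $s^{-1/2}$, the mutual information is at most $1/2$, whereas $C_{\max}=e^{\Theta(\sqrt s)}$.

Later work on related problems has similar constants. For two-sample ratio estimation, Fazayeli & Banerjee (2016) prove $\ell_2$ bounds. Kim et al. (2021) avoid incoherence by debiasing, but use a bounded ratio and an approximately sparse inverse Hessian. PMN learning is also a form of inverse entropic optimal transport. There, Andrade et al. (2024) prove support recovery under incoherence, with a sample size exponential in $\|\theta^*\|_1$. Dong et al. (2026) also assume incoherence.

What is the true price of leaving the two groups unmodelled? We show that in the worst case it is $e^I$, where $I=\mathbb E\log r\le\log C_{\max}$. Our bound
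$$n\gtrsim e^{I}\big(\theta_{\min}^{-2}+s^2\big)\log m$$
replaces $C_{\max}^4$ by $e^I$ and removes the factor $s$ from the signal term. It also holds in a larger model and without incoherence. Two lower bounds show that the dependence on $I$ is sharp.

The estimator compares two observations with the pair obtained by exchanging their $Y$ parts. This conditional likelihood goes back to Kalbfleisch (1978) and Liang & Qin (2000), and Ning et al. (2017) studied it in high dimensions. When the groups are strongly dependent, almost all such comparisons are uninformative. Our main task is to determine how many useful ones remain and how strongly they are correlated.

Section 2 fixes the model, and Section 3 relates swapped samples to mutual information. The estimator is described in Section 4 and its guarantee in Section 5. Section 6 gives the lower bounds. Proofs are in the appendices.

## 2 Background and Preliminaries

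### 2.1 Model and Motivation

Let $X=(X_1,\dots,X_{m_1})$, $Y=(Y_1,\dots,Y_{m_2})$ and $m=m_1+m_2$. The variables may be discrete or continuous. We observe $n$ independent copies of $Z=(X,Y)\sim P$, with density
$$p(x,y)=f(x)\,g(y)\,e^{\theta^{*\top}\psi(x,y)},\qquad \theta^{\top}\psi(x,y)=\sum_{u,v}\theta_{uv}^{\top}\psi_{uv}(x_u,y_v).\tag{1}$$
The features $\psi_{uv}\in\mathbb R^b$ are known. The functions $f,g\ge0$ are unknown and may contain interactions of any order. This is a semiparametric odds ratio model (see Osius, 2009). The target is $S=\{(u,v):\theta^*_{uv}\neq0\}$, and $\theta_{\min}=\min_{(u,v)\in S}\|\theta^*_{uv}\|$. If $(u,v)\notin S$, then $X_u$ and $Y_v$ are independent given the other variables.

Every pairwise PR model has the form (1), since the marginals and the within-group factors can be absorbed into $f$ and $g$. The converse fails. For an Ising star with centre $Y_1$, four leaves $X_u$ and weight $\theta\ne0$, the function $\log r$ contains $-\log\cosh(\theta\sum_u x_u)$, which has a non-zero fourth-order term.

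The PR also need not factorize over the complete bipartite "passages" of the graph, contrary to Theorem 4 of Liu et al. (2016). For the Ising chain $X_1-Y_1-Y_2-X_2$ we have $r=p(x_1|y_1)p(x_2|y_2)/p(x_1,x_2)$. This is not a function of $(x_1,y_1)$ times a function of $(x_2,y_2)$. We therefore work directly with (1).

### 2.2 Definitions

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\nu[F]=\int F\,d\nu$. Let $\sigma(t)=1/(1+e^{-t})$ and $H(a,a')=aa'/(a+a')$, with $H(0,0)=0$.

Two observations $z=(x,y)$ and $z'=(x',y')$ have four *corners* $(x,y),(x,y'),(x',y),(x',y')$. Subscripts $11,12,21,22$ denote evaluation at these corners. The *swap* exchanges $y$ and $y'$. Put
$$D=\psi_{11}+\psi_{22}-\psi_{12}-\psi_{21},\qquad T=\theta^{*\top}D,\qquad w=\sigma(-T).$$
By (1), $p_{12}p_{21}=e^{-T}p_{11}p_{22}$, whatever $f$ and $g$ are.

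**Definition 1 (Overlap and Swap Distribution).** The *overlap* is $\omega=\mathbb E\,w(Z,Z')$ for independent $Z,Z'\sim P$. The *swap distribution* $\nu$ has density
$$\omega^{-1}w\,p_{11}p_{22}=\omega^{-1}H(p_{11}p_{22},\,p_{12}p_{21}).$$

The swap preserves $\nu$, maps $D$ to $-D$, and maps $w$ to $1-w$.

## 3 Overlap of Swapped Samples

The following theorem needs no bound on $r$, $\psi$ or $\theta^*$.

**Theorem 1.** *For every distribution (1) and independent $Z,Z',Z''\sim P$:*

1. $\omega^{-1/2}\le 5e^{I}$;
2. $\mathbb E[w(Z,Z')\,w(Z,Z'')]\le\omega^{3/2}$;
3. $\nu[\cosh(T/3)]\le2$.

See Appendix A for the proof.

By the first part, the pairs among $O(e^I)$ samples have expected total weight at least a constant. The second part controls the dependence between pairs that share a sample. To combine them, call $B$ independent samples a *block*. For a pair $e=\{i,j\}$ in the block, write $D_e,T_e,w_e$ for the quantities above. Let $W=\sum_e w_e$ and $\mu=\mathbb EW=\binom B2\omega$.

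**Proposition 1.** *If $B\ge\omega^{-1/2}$, then $\mathbb EW^2\le21\mu^2$.*

The proof is also in Appendix A.

## 4 Estimating the PMN from Samples

Split the data into $2N$ blocks of size $B$, where $N=\lfloor n/(2B)\rfloor$, and set $\epsilon=\sqrt{(\log m)/N}$.

**Step 1 (Pilot).** On the first $N$ blocks, form the convex loss
$$\ell(\theta)=\frac1N\sum_{\text{blocks}}\sum_e\log\big(1+e^{-\theta^\top D_e}\big).$$
Estimate its scale by $\hat\mu=\min\{\ell(\theta):\|\theta\|_1\le\epsilon^{-1/2}\}$. For a constant $K$, take
$$\tilde\theta\in\arg\min_\theta\ \ell(\theta)+K\epsilon\hat\mu\|\theta\|_1 .$$

**Step 2 (One pair per block).** For each remaining block $\mathbf z$, let $\tilde W(\mathbf z)=\sum_e\sigma(-\tilde\theta^\top D_e)$. Let $\tau_e\mathbf z$ be the block with pair $e$ swapped, and define
$$\pi_e=\frac{\sigma'(\tilde\theta^\top D_e)}{\Xi_e},\qquad \Xi_e=\hat\mu+\tilde W(\mathbf z)+\tilde W(\tau_e\mathbf z).$$
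Since $\sigma'(t)\le\sigma(-t)$, we have $\sum_e\pi_e\le1$. Set $V=D_e$ with probability $\pi_e$, and $V=0$ with the remaining probability. Draw a fair bit $R$ and put $U=(2R-1)V$.

The probability $\pi_e$ is unchanged by $\tau_e$. As a result, the pairs $(U_k,R_k)_{k\le N}$ follow an *exact* logistic regression model with parameter $\theta^*$, as shown in Appendix C. Pilot-based subsampling that preserves a logistic model was used in a different form by Fithian & Hastie (2014).

**Step 3 (Debiasing).** Let $G_k=\sigma'(\tilde\theta^\top U_k)U_k$. For each scalar coordinate $j$, with unit vector $\mathbf e_j$, choose $a^j\in\mathbb R^N$ to minimize
$$\Psi_j(a)=\frac{\epsilon\|a\|}{\sqrt N}+\Big\|\frac1N\sum_ka_kG_k-\mathbf e_j\Big\|_\infty ,$$
breaking ties without reference to the $R_k$. Set
$$\check\theta_j=\tilde\theta_j+\frac1N\sum_k a^j_k\big(R_k-\sigma(\tilde\theta^\top U_k)\big).$$
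This step adapts Javanmard & Montanari (2014) and Athey et al. (2018). Finally, let $\hat S=\{(u,v):\|\check\theta_{uv}\|>t_n\}$ for a threshold $t_n$. Let $\hat\theta$ equal $\check\theta$ on $\hat S$ and zero elsewhere.

All the optimization problems are convex and have size polynomial in $n$ and $m$.

## 5 Structure Recovery in High Dimensions

Our assumptions concern the population only.

**Assumption 1 (Bounded Features).** $\|\psi(x,y)\|_\infty\le1$ for all $x,y$.

**Assumption 2 (Dependency).** There is $\kappa>0$ such that $\nu[\min\{(\beta^\top D)^2,1\}]\ge\kappa$ whenever $\|\beta\|_\infty=1$.

Assumption 2 says that no coordinate of $D$ is almost a linear combination of the others. It follows from a version of the unbiasedness condition of Bresler (2015) and Klivans & Meka (2017).

**Definition 2 (Unbiased Network).** The network is *$(\delta,\lambda_0)$-unbiased* if each variable has a reference probability measure such that:

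- the conditional law of the variable, given all the others, dominates $\delta$ times its reference measure;
- for all $u,v$, the eigenvalues of $\mathbb E[D_{uv}D_{uv}^\top]$ are at least $\lambda_0$ when $x_u,x_u',y_v,y_v'$ are drawn independently from their reference measures.

**Proposition 2.** *Under Assumption 1, a $(\delta,\lambda_0)$-unbiased network satisfies Assumption 2 with $\kappa=\delta^4\lambda_0/(64b)$.*

See Appendix B for the proof. For spins with $\psi_{uv}=x_uy_v$, the definition only asks that all single-site conditional probabilities be at least $\delta/2$.

The last assumption is optional. It implies Assumption 2 by the Paley–Zygmund inequality.

**Assumption 3 (Moments).** For all $\beta$, we have $\nu[(\beta^\top D)^2]\ge\lambda_{\min}\|\beta\|^2$ and $\nu[(\beta^\top D)^4]\le\lambda_4\,\nu[(\beta^\top D)^2]^2$, where $\lambda_{\min}>0$.

For example, if $r$ is bounded above and below, then $\nu$ is comparable to the law of independent $X,X',Y,Y'$. For $\psi_{uv}=x_uy_v$, Assumption 3 then holds when each group has covariance bounded below and centred linear forms of bounded kurtosis.

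**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $|S|\le s$ with $s\ge1$. Let $B\ge\omega^{-1/2}$ be an integer; any integer $B\ge5e^I$ qualifies. Put $d=s^6$, or $d=s^2$ if Assumption 3 holds. There are constants $K,L_1,L_2$, depending only on $b$ and the constants in the assumptions, with the following property. If $n\ge L_1Bd\log m$ and $t_n=L_2\epsilon$, then with probability at least $9/10$:*

- *No False Edges: $\hat S\subseteq S$.*
- *Estimation: $\max_{u,v}\|\hat\theta_{uv}-\theta^*_{uv}\|\le2t_n$ and $\|\hat\theta-\theta^*\|\le2t_n\sqrt s$.*
- *Exact Recovery: $\hat S=S$ whenever $\theta_{\min}>2t_n$.*

*In particular, with $B=\lceil5e^I\rceil$, exact recovery holds once*
$$n\ge L\,e^{I}\big(\theta_{\min}^{-2}+d\big)\log m,\tag{2}$$
*where $L$ is a constant of the same kind.*

The proof is given in Appendix C. A majority vote over $O(\log(1/\eta))$ independent runs lowers the failure probability to $\eta$. The procedure does not need to know $s$, and an upper bound on $I$ suffices to choose $B$.

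The term $s^2$ in (2) is harmless in the regime of Liu et al. (2016). They bound the ratio model on a ball of radius $\|\theta^*\|$ around $\theta^*$, which forces $\|\theta^*\|\operatorname{diam}(\psi)\le\log(C_{\max}/C_{\min})$. Their dependency condition gives $\operatorname{diam}(\psi)^2\gtrsim|S|$. With their constants fixed, $|S|\theta_{\min}=O(1)$. Under Assumption 3, (2) then reads $n\gtrsim\theta_{\min}^{-2}\log m$, which is smaller than their requirement by a factor $|S|$.

Our dependency conditions involve all coordinates. Theirs involves only the support and is supplemented by incoherence. Neither set of conditions formally implies the other.

## 6 Lower Bounds

The first lower bound matches the whole product $e^I\theta_{\min}^{-2}\log m$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\bar I\ge C$, $s\ge C\bar I^2$, $m\ge Cs$ and $0<\vartheta\le s^{-1/2}$. Consider the networks (1) with $I\le\bar I$, $|S|\le s$ and $\theta_{\min}\ge\vartheta$ that satisfy Assumption 3 with $\lambda_{\min}=c$ and $\lambda_4=C$. For suitable finite alphabets and scalar features obeying Assumption 1, any procedure that finds $S$ with probability at least $2/3$ on all these networks needs*
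$$n\ge c\,e^{\bar I}\vartheta^{-2}\log m .$$

See Appendix D for the proof. For $\vartheta\le1/s$, Theorems 2 and 3 determine the minimax sample size of this class up to an absolute constant.

In that construction, the unknown edge acts only on rare samples. One might hope that unbiased networks escape the factor $e^I$. They do not, even for an edge of constant strength.

**Theorem 4.** *For all large $n$, there are $m\le C\log^{12}n$ variables with finite alphabets, scalar features obeying Assumption 1, and a pair $(u,v)$ with the following property. Consider the $(2/5,4)$-unbiased networks (1) with $e^I\le Cn\log^{10}n$ and $\theta_{\min}\ge c\log^{-6}n$. No test based on $n$ samples decides between $\theta^*_{uv}=0$ and $\theta^*_{uv}\ge1/4$ with probability at least $2/3$ on all of them. Here $c,C$ are absolute constants.*

See Appendix E for the proof. Thus, for unbiased networks, $e^I$ in (2) cannot be replaced by $e^{(1-\eta)I}$ for any $\eta>0$, even at the cost of a polynomial in $m$ and $1/\theta_{\min}$.

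Two questions are left open. We do not claim that the terms $s^2$ and $s^6$ are optimal. Also, both lower bounds use large alphabets, so they do not determine the best exponent for binary variables.

## Appendix A. Proof of Theorem 1 and Proposition 1

**Part 1.** Assume $I<\infty$. Let $Q$ be the product of the two marginals and $F(t)=Q(r>t)$. By two applications of Cauchy–Schwarz, all four corners satisfy $r>t$ with $Q\otimes Q$-probability at least $F(t)^4$. Hence
$$\omega=\mathbb E_{Q\otimes Q}H(r_{11}r_{22},r_{12}r_{21})\ge\tfrac12\mathbb E_{Q\otimes Q}\min_{i,j}r_{ij}^2\ge\int_0^\infty tF(t)^4\,dt .$$
Since $\mathbb E_Qr=1$, the function $F$ is a probability density on $(0,\infty)$. A variable $\Lambda$ with this density has $\mathbb E\log\Lambda=\mathbb E_Q[r\log r-r]=I-1$. Hölder's inequality gives
$$\Pr(\Lambda\le a)\le\omega^{1/4}\Big(\int_0^at^{-1/3}dt\Big)^{3/4}=\sqrt{a/a_0},\qquad a_0=(2/3)^{3/2}\omega^{-1/2}.$$
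So $\Lambda$ stochastically dominates $a_0$ times the square of a uniform variable on $[0,1]$. Therefore $I-1\ge\log a_0-2$. The claim follows because $(3/2)^{3/2}e<5$.

**Part 2.** For real $\xi$, let $A_\xi$ be the integral operator with kernel $p(x,y)^{1/2+i\xi}$, taken as zero where $p=0$. Write $\|\cdot\|_{(q)}$ for Schatten norms, so that $\|A_\xi\|_{(2)}=1$. Expanding the product gives
$$\overline{A_\xi(x,y)}\,(A_\xi A_\xi^*A_\xi)(x,y)=\iint\sqrt{p_{11}p_{12}p_{21}p_{22}}\;e^{-i\xi T}dx'dy'.\tag{3}$$
At $\xi=0$, the integral of (3) is the swap formula for the purity of a quantum state (Hastings et al., 2010). We use all frequencies, through the identities
$$p_{11}p_{22}\,w=\tfrac12\sqrt{p_{11}p_{12}p_{21}p_{22}}\,\operatorname{sech}(T/2),\qquad\operatorname{sech}(t/2)=\int\operatorname{sech}(\pi\xi)e^{-i\xi t}d\xi .$$
Let $\mathbb E_\xi$ denote the average under the probability density $\operatorname{sech}(\pi\xi)$, and let $\bar w(z)=\mathbb E\,w(z,Z')$. The square root has total integral at most one, so Fubini's theorem gives
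$$p\,\bar w=\tfrac12\mathbb E_\xi\big[\overline{A_\xi}\cdot(A_\xi A_\xi^*A_\xi)\big],$$
where the dot is the pointwise product of kernels. Integration yields $2\omega=\mathbb E_\xi\|A_\xi\|_{(4)}^4$. Dividing instead by $\sqrt p=|A_\xi|$ and applying Minkowski's inequality yields
$$\|\bar w\|_{L^2(P)}\le\tfrac12\mathbb E_\xi\|A_\xi\|_{(6)}^3\le\tfrac12\mathbb E_\xi\|A_\xi\|_{(4)}^3\le\tfrac12(2\omega)^{3/4}\le\omega^{3/4}.\tag{4}$$
Squaring proves the claim.

**Part 3.** Shifting the contour in the Fourier identity gives
$$e^{-t/3}\operatorname{sech}(t/2)=\int\operatorname{sech}\big(\pi(\xi+i/3)\big)e^{-i\xi t}d\xi .$$
Also $|\operatorname{sech}(\pi(\xi+i/3))|\le2\operatorname{sech}(\pi\xi)$. By (3), $2\omega\,\nu[e^{-T/3}]\le2\,\mathbb E_\xi\|A_\xi\|^4_{(4)}=4\omega$. The claim follows because $T$ is symmetric under $\nu$. ∎

**Proposition 1.** Part 2 shows $2\omega\le1$, so $B\ge2$ and $\mu\ge B^2\omega/4\ge1/4$. Split $\mathbb EW^2$ according to whether two pairs are disjoint, share one sample, or coincide:
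$$\mathbb EW^2\le\mu^2+B^3\omega^{3/2}+\mu\le\mu^2+(B^2\omega)^2+4\mu^2\le21\mu^2.\qquad∎$$

## Appendix B. Proof of Proposition 2

Let $\|\beta\|_\infty=1$ and choose $(u,v)$ with $\|\beta_{uv}\|\ge1$. Fix all coordinates of $(z,z')$ except $x_u,x_u',y_v,y_v'$. Let $\varrho$ be the product of the reference densities of these four.

Write $p_{11}p_{22}=c_1q_1$ and $p_{12}p_{21}=c_2q_2$, where $q_1,q_2$ are probability densities in the four free coordinates. The chain rule and Definition 2 give $q_1,q_2\ge\delta^4\varrho$. Since $H$ is increasing, homogeneous of degree one and concave,
$$H(c_1q_1,c_2q_2)\ge\delta^4\varrho\,H(c_1,c_2),\qquad\int H(c_1q_1,c_2q_2)\le H(c_1,c_2).$$
So the conditional density of the four coordinates under $\nu$ is at least $\delta^4\varrho$.

Let $F=\beta^\top D$. It is the sum of $\beta_{uv}^\top D_{uv}$, a function of $(x_u,x_u')$ and a function of $(y_v,y_v')$. Let $\iota$ exchange $x_u$ with $x_u'$, and let $\iota'$ exchange $y_v$ with $y_v'$. Both maps preserve $\varrho$, and
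$$F-F\circ\iota-F\circ\iota'+F\circ\iota\circ\iota'=4\beta_{uv}^\top D_{uv}.$$
At least one of the four terms has modulus at least $|\beta_{uv}^\top D_{uv}|$. Using $\|D_{uv}\|^2\le16b$, we get
$$\mathbb E_\varrho\min\{F^2,1\}\ge\tfrac14\mathbb E_\varrho\min\{(\beta_{uv}^\top D_{uv})^2,1\}\ge\frac{\mathbb E_\varrho(\beta_{uv}^\top D_{uv})^2}{64b\|\beta_{uv}\|^2}\ge\frac{\lambda_0}{64b}.\qquad∎$$

## Appendix C. Proof of Theorem 2

Constants $c,C$ depend only on $b$ and the constants in the assumptions, and $L_1$ is chosen last. We use fewer than ten probability bounds. The constants in each are chosen so that it fails with probability at most $1/100$.

Let $\Sigma=\nu[DD^\top]$ and let $J$ be the set of non-zero coordinates of $\theta^*$, so $|J|\le bs$. On the cone $\|\beta_{J^c}\|_1\le3\|\beta_J\|_1$ we have
$$\|\beta\|_1^2\le\Gamma\,\beta^\top\Sigma\beta,\tag{5}$$
with $\Gamma=16b^2s^2/\kappa$ under Assumption 2, or $\Gamma=16bs/\lambda_{\min}$ under Assumption 3. In both cases $\Gamma\ge1$. A large $L_1$ makes $\Gamma\epsilon$ as small as we wish. When $d=s^6$, it also ensures $\Gamma^3\epsilon^2\le1$.

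**Lemma 1.** *With probability at least $0.96$, we have $\mu/2\le\hat\mu\le C\mu$, and $\Delta=\tilde\theta-\theta^*$ satisfies $\|\Delta\|_1\le1/8$ and $\nu[(\Delta^\top D)^4]\le C\epsilon^2$.*

*Proof.* Swap symmetry gives
$$\mathbb E\nabla\ell(\theta^*)=-\mu\,\nu[D]=0,\qquad\mathbb E\nabla^2\ell(\theta^*)=\mu\,\nu[(1-w)DD^\top]=\tfrac\mu2\Sigma .$$
For i.i.d. vectors $\zeta_k\in\mathbb R^M$, symmetrization and Hoeffding's maximal inequality give
$$\mathbb E\Big\|\frac1N\sum_k\zeta_k-\mathbb E\zeta_1\Big\|_\infty\le\sqrt{8\log(2M)\,\mathbb E\|\zeta_1\|_\infty^2/N}.$$
A block contributes at most $16W$ in absolute value to any entry of the gradient or Hessian. Let $\bar W$ be the average of $W$ over the blocks. Proposition 1 and Markov's inequality give
$$|\bar W-\mu|,\quad\|\nabla\ell(\theta^*)\|_\infty,\quad\|\nabla^2\ell(\theta^*)-\tfrac\mu2\Sigma\|_\infty\ \le\ C_0\mu\epsilon.\tag{6}$$

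Next, $w\le\log(1+e^{-T})\le2w(1+|T|)$. Part 3 of Theorem 1 and Markov's inequality therefore give $\bar W\le\ell(\theta^*)\le C\mu$. By (5), $\|\theta^*\|_1^2\le\Gamma\nu[T^2]\le C\Gamma\le1/\epsilon$, so $\hat\mu\le\ell(\theta^*)\le C\mu$. By convexity and (6),
$$\hat\mu\ge\ell(\theta^*)-2\epsilon^{-1/2}C_0\mu\epsilon\ge\mu/2 .$$
Take $K=4C_0$. The penalty level $\lambda=K\epsilon\hat\mu$ then satisfies $2\|\nabla\ell(\theta^*)\|_\infty\le\lambda\le C\mu\epsilon$.

We now use the cone argument of Bickel et al. (2009), with the Hessian comparison of Bach (2010). Let $\mathcal C$ be the convex set of $\beta$ for which the penalized objective at $\theta^*+\beta$ is at most its value at $\theta^*$. Take $\beta\in\mathcal C$ with $\|\beta\|_1\le1/8$, so that $|\beta^\top D|\le1/2$. Because $|(\log\sigma')'|\le1$, the Hessian along the segment dominates $\frac12\nabla^2\ell(\theta^*)$. Hence
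$$\tfrac14\beta^\top\nabla^2\ell(\theta^*)\beta\le\tfrac\lambda2\big(3\|\beta_J\|_1-\|\beta_{J^c}\|_1\big).$$
Thus $\beta$ lies in the cone. By (5) and (6), $\beta^\top\nabla^2\ell(\theta^*)\beta\ge\frac\mu4\beta^\top\Sigma\beta$. It follows that $\beta^\top\Sigma\beta\le C\epsilon\|\beta\|_1$, and (5) gives
$$\beta^\top\Sigma\beta\le C\Gamma\epsilon^2,\qquad\|\beta\|_1\le C\Gamma\epsilon<1/8 .$$
The convex set $\mathcal C$ contains $0$ and misses the sphere $\|\beta\|_1=1/8$. So these bounds hold on all of $\mathcal C$, and in particular for $\Delta$.

Finally, $\nu[(\Delta^\top D)^4]\le16\|\Delta\|_1^2\,\Delta^\top\Sigma\Delta\le C\Gamma^3\epsilon^4$. Under Assumption 3 the bound improves to $C\Gamma^2\epsilon^4$. In either case it is at most $C\epsilon^2$. ∎

From now on we condition on a first half-sample for which Lemma 1 holds.

**Lemma 2.** *The pairs $(U_k,R_k)$ are i.i.d. and $\Pr(R=1\mid U)=\sigma(\theta^{*\top}U)$. Moreover, $\mathbb E(\Delta^\top U)^4\le C\epsilon^2$ and $\mathbb E(\beta^\top G)^2\ge c\|\beta\|_\infty^2$ for all $\beta$.*

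*Proof.* The map $\tau_e$ fixes $\pi_e$, negates $D_e$, and multiplies the density of the block by $e^{-T_e}$. So for bounded $F$ with $F(0)=0$,
$$\mathbb EF(-V)=\sum_e\mathbb E[\pi_eF(-D_e)]=\sum_e\mathbb E[\pi_eF(D_e)e^{-T_e}]=\mathbb E\big[F(V)e^{-\theta^{*\top}V}\big].$$
The law of $-V$ thus has density $e^{-\theta^{*\top}V}$ with respect to that of $V$. Bayes' rule gives the logistic model.

Since $|\Delta^\top D|\le1/2$, we have $\sigma(-\tilde\theta^\top D_e)\le2w_e$. Hence $\tilde W\le2W$ and $\pi_e\le4w_e/\mu$. This gives $\mathbb E(\Delta^\top U)^4\le4\nu[(\Delta^\top D)^4]\le C\epsilon^2$.

For the last claim, fix $e=\{1,2\}$ and let $\nu_B=\nu\otimes P^{\otimes(B-2)}$. This law is invariant under $\tau_e$. By exchangeability, $\nu_B[W]=\mathbb EW^2/\mu\le21\mu$. Therefore $\nu_B[\Xi_e]\le C\mu$. By Markov's inequality and part 3 of Theorem 1, there is a constant $C_1$ for which the event $\{|T_e|\le C_1,\ \Xi_e\le C_1\mu\}$ has $\nu_B$-probability at least $1-\kappa/2$. Restricting to this event, for $\|\beta\|_\infty=1$ we obtain
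$$\mathbb E(\beta^\top G)^2=\mu\,\nu_B\!\left[\frac{\sigma'(\tilde\theta^\top D_e)^3(\beta^\top D_e)^2}{w_e\,\Xi_e}\right]\ge c\Big(\nu[\min\{(\beta^\top D)^2,1\}]-\frac\kappa2\Big)\ge\frac{c\kappa}2.\qquad∎$$

**Lemma 3.** *With probability at least $0.98$, $\max_j\Psi_j(a^j)\le C\epsilon$.*

*Proof.* Let $\beta=(\mathbb EGG^\top)^{-1}\mathbf e_j$. By Lemma 2,
$$\mathbb E(\beta^\top G)^2=\beta_j\le\|\beta\|_\infty\le C\sqrt{\mathbb E(\beta^\top G)^2},$$
so $\mathbb E(\beta^\top G)^2\le C$. Let $a_k$ be $\beta^\top G_k$ clipped to $[-1/\epsilon,1/\epsilon]$. Since $\|G\|_\infty\le1$ and $\mathbb E[(\beta^\top G)G]=\mathbf e_j$,
$$\|\mathbb E[a_kG_k]-\mathbf e_j\|_\infty\le\epsilon\,\mathbb E(\beta^\top G)^2\le C\epsilon .$$
The entries of $a_kG_k$ have variance at most $C$ and modulus at most $1/\epsilon$. The variable $a_k^2$ has variance at most $C\epsilon^{-2}$ and is at most $\epsilon^{-2}$. Recall that $(\log m)/N=\epsilon^2$. Bernstein's inequality and a union bound over $j$ and the entries give
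$$\Big\|\frac1N\sum_ka_kG_k-\mathbf e_j\Big\|_\infty\le C\epsilon,\qquad \frac{\|a\|^2}{N}\le C .$$
The minimizer $a^j$ does at least as well as $a$. ∎

To finish, write $a=a^j$. Taylor's theorem gives
$$\check\theta_j-\theta_j^*=\Big(\mathbf e_j-\frac1N\sum_ka_kG_k\Big)^{\!\top}\Delta+\frac1N\sum_ka_k\rho_k+\frac1N\sum_ka_k\big(R_k-\sigma(\theta^{*\top}U_k)\big),$$
with $|\rho_k|\le(\Delta^\top U_k)^2$. We bound the three terms in absolute value.

- The first is at most $\Psi_j(a)/8$.
- By Lemma 2 and Markov's inequality, $N^{-1}\sum_k\rho_k^2\le C\epsilon^2$. By Cauchy–Schwarz, the second is at most $C\Psi_j(a)$ for every $j$.
- Given all the $U_k$, the third is a sum of independent centred terms with fixed weights. Hoeffding's inequality and a union bound make it at most $C\sqrt{\log m}\,\|a\|/N\le C\Psi_j(a)$ for every $j$.

Hence $\|\check\theta-\theta^*\|_\infty\le C\epsilon$. With $L_2=C\sqrt b$, we have $\|\check\theta_{uv}-\theta^*_{uv}\|\le t_n$ for all $u,v$. Thresholding then removes every non-edge, and removes an edge only if $\|\theta^*_{uv}\|\le2t_n$. This proves the three conclusions. Finally, $\epsilon^2\le4B(\log m)/n$ gives (2). ∎

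## Appendix D. Proof of Theorem 3

All constants here are absolute. We use hypercontractivity in the following form (O'Donnell, 2014, Chapter 9): the $L^p$ norms, $1\le p\le16$, of a degree-two polynomial in independent uniform signs agree up to constant factors.

**Construction.** Let $q$ be prime and $k=\lceil4\log q\rceil^2$. The projective plane of order $q$ has $q^2+q+1$ points and as many lines. Each point lies on $q+1$ lines, each line has $q+1$ points, and two points share only one line.

Take $m_1=\lfloor m/2\rfloor$. Let $X_u=(\alpha,\xi_u)$ and $Y_v=(\alpha',\xi'_v)$, where $\xi_u,\xi_v'$ are signs. The label $\alpha$ is a point or a symbol $*$, and is shared by all $X_u$. The label $\alpha'$ is a line or $*$, and is shared by all $Y_v$. Call $(\alpha,\alpha')$ *starred* if both equal $*$, *incident* if it is an incident point and line, and *bad* otherwise. Define
$$\psi_{uv}=\mathbf 1\{\text{starred}\}\,\xi_u\xi'_v-\mathbf 1\{u=v\le k\}\,\mathbf 1\{\text{bad}\}.$$
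Up to normalization, let $f$ give mass $1$ to each point and mass $q$ to $*$, with independent uniform signs. Define $g$ likewise.

Let $P_0$ have $\theta^*_{uu}=k^{-1/2}$ for $u\le k$ and no other edges. For $k<j\le m_1$, let $P_j$ have the additional edge $\theta^*_{jj}=\vartheta$. In all cases $\|\theta^*\|^2\le2$.

The incident, starred and bad events have unnormalized masses $\Theta(q^3)$, $\Theta(q^2)$ and at most $(q+1)^4e^{-\sqrt k}=O(1)$. Therefore
$$P_j(\text{starred})=\Theta(1/q),\qquad P_j(\text{bad})=O(q^{-3}).\tag{7}$$

**Mutual information.** The mutual information is at most the divergence from any product law. Use the product law in which each side gives $*$ mass $1/2$, spreads the rest uniformly, and has uniform signs. The density ratio is $O(q)$ off the starred event and $O(e^{\theta^{*\top}\psi})$ on it. Also $\mathbb E[\theta^{*\top}\psi\mid\text{starred}]\le\|\theta^*\|^2\le2$. So $I\le\log q+C$.

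By Bertrand's postulate, we may take $q\ge ce^{\bar I}$ with $\log q+C\le\bar I$. The hypotheses then ensure $k+1\le s$, $\vartheta\le k^{-1/2}$ and $m_1-k\ge m/4\ge16$.

**Overlap.** If no corner of $(z,z')$ is bad, then either all four are starred, or the two observations share their point or their line. This has probability $O(q^{-2})$. By swap symmetry and (7), pairs with a bad corner contribute $O(q^{-3})$ to $\omega$. Thus $\omega=O(q^{-2})$.

On the all-starred event, the measure $\omega\nu$ has density $\Theta(q^{-2})\varphi$ relative to uniform signs, where
$$1/\varphi=e^{-\theta^{*\top}(\psi_{11}+\psi_{22})}+e^{-\theta^{*\top}(\psi_{12}+\psi_{21})}.$$
Write $\mathbb E_0$ for the expectation over uniform signs. Then $\mathbb E_0[1/\varphi]\le2e^2$, so $\mathbb E_0\varphi\ge c$. Hence $\omega=\Theta(q^{-2})$.

**Assumption 3.** On the all-starred event, $F=\beta^\top D$ is a degree-two polynomial with $\mathbb E_0F^2=4\|\beta\|^2$. By Cauchy–Schwarz and hypercontractivity,
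$$\nu[(\beta^\top D)^2]\ge c\,\mathbb E_0[\varphi F^2]\ge c\,\frac{(\mathbb E_0|F|)^2}{\mathbb E_0[1/\varphi]}\ge c'\|\beta\|^2 .$$
The four corners have the same law under $\nu$, so
$$\nu[(\beta^\top D)^4]\le4^4\omega^{-1}\mathbb E[\bar w\,(\beta^\top\psi)^4].$$
Given the starred event, the signs have a density of bounded $L^2$ norm relative to the uniform law. Hence $\mathbb E[\mathbf 1\{\text{starred}\}(\beta^\top\psi)^8]\le C\|\beta\|^8/q$. On the bad event $|\beta^\top\psi|\le\sqrt k\|\beta\|$, and on the incident event $\psi=0$. By (4), (7) and Cauchy–Schwarz,
$$\nu[(\beta^\top D)^4]\le C\omega^{-1}\big(\omega^{3/4}q^{-1/2}+k^2q^{-3}\big)\|\beta\|^4\le C'\|\beta\|^4 .$$

**Fano's inequality.** The law $P_j$ is an exponential tilt of $P_0$ by $\vartheta\psi_{jj}$. By (7), $\psi_{jj}$ has variance $O(1/q)$ along the whole tilt. So $\mathrm{KL}(P_j\|P_0)\le C\vartheta^2/q$. The average probability of identifying $j$ is at most $(Cn\vartheta^2/q+\log2)/\log(m/4)$. For this to reach $2/3$, we need $n\ge cq\vartheta^{-2}\log m$. ∎

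## Appendix E. Proof of Theorem 4

We build two random networks. In the *alternative*, two spins $X_0$ and $Y_0$ are joined by an edge. In the *null*, hidden signs create the same correlation, and these signs leave almost no other trace in $n$ samples. Notation is local to this appendix. Set
$$h=\lceil2\log n\rceil,\quad\rho=\frac1{20n},\quad\vartheta=\frac1{20h^6},\quad k=\vartheta^{-2},\quad\gamma(a)=e^{-a^2/(2h^8)}.$$

**Lemma 4.** *For large $h$, there is $\chi:\mathbb Z\to\{0,\pm1\}$, supported on $[0,h^3)$ and with $\chi(0)=1$, that has the following property. If an integer variable $J$ has law proportional to $\varphi(t)=e^{-(t-t_0)^2/(2\varsigma^2)}$, where $t_0\in\mathbb R$ and $\varsigma\ge2h^3$, then $|\mathbb E\chi(J)|\le2^{-h}$.*

*Proof.* We use the classical pigeonhole argument for the Prouhet–Tarry–Escott problem. For subsets of $\{0,\dots,h^3-1\}$, the vector of power sums of orders $0,\dots,h-1$ takes at most $(2h^3)^{h^2}<2^{h^3}$ values. Two distinct subsets therefore share it. After a shift and possibly a sign change, the difference of their indicators has $\chi(0)=1$, has the required support, and annihilates all polynomials of degree below $h$.

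Cauchy's estimate on circles of radius $\varsigma$ gives $|\varphi^{(h)}|/h!\le e^{1/2}\varsigma^{-h}$. Taylor's theorem then gives $|\sum_t\chi(t)\varphi(t)|\le e^{1/2}h^3(h^3/\varsigma)^h$. Divide by $\sum_t\varphi(t)\ge\varsigma$. ∎

**A hidden graph.** Take $M$ left vertices $\alpha$ and $M$ right vertices $\beta$. Give each vertex an independent uniform *level* $a\in\{-h^5,\dots,h^5\}$ and a *sign* $\zeta$. Under the null the signs are independent and uniform on $\{\pm1\}$. Under the alternative they are all zero. Draw independent edge indicators with
$$\Pr(G_{\alpha\beta}=1)=\frac\rho2\Big(\mathbf 1\{a_\beta\ge a_\alpha\}+\zeta_\alpha\zeta_\beta\,\chi(a_\beta-a_\alpha)\Big).\tag{8}$$
Give the vertices independent uniform labels $\mathbf u\in\mathbb F_2^{M'}$, conditioned on $\langle\mathbf u_\alpha,\mathbf u_\beta\rangle=G_{\alpha\beta}$ for all $\alpha,\beta$. For each $n$, we will take first $M$ and then $M'$ large.

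**The networks.** The variables are $X_0,Y_0\in\{\pm1\}$ and $X_j,Y_j\in\mathbb F_2^{M'}\cup\{\pm1\}$ for $1\le j\le k$. All pairs use the same feature $\psi$. It equals the product on two spins, the inner product (read as $0$ or $1$) on two vectors, and $0$ otherwise. It does not depend on the hidden graph.

Let $q_\alpha$ give mass $1/2$ to $\mathbf u_\alpha$ and mass $1/4$ to each of $\pm1$, and define $q_\beta$ likewise. Put
$$f(x)\propto\sum_\alpha\gamma(a_\alpha)e^{ha_\alpha}\big(1+\tfrac12\zeta_\alpha x_0\big)\prod_{j=1}^kq_\alpha(x_j),\qquad g(y)\propto\sum_\beta e^{-ha_\beta}\big(1+\tfrac12\zeta_\beta y_0\big)\prod_{j=1}^kq_\beta(y_j).$$
Let $\theta^*_{jj}=\vartheta$ for $1\le j\le k$. Let $\theta^*_{00}=0$ under the null, and $\theta^*_{00}=\operatorname{artanh}(1/4)>1/4$ under the alternative. All other parameters vanish.

A sample can be drawn in two stages. First draw $(\alpha,\beta)$ with probability proportional to
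$$\Omega_{\alpha\beta}=\gamma(a_\alpha)\,e^{h(a_\alpha-a_\beta)-\Lambda(1-G_{\alpha\beta})},\qquad\Lambda=k\log\frac{e^\vartheta+2+\cosh\vartheta}{3+\cosh\vartheta}\ge\frac{k\vartheta}5=4h^6 .$$
Then draw the pairs $(x_j,y_j)$, $0\le j\le k$, independently. For $j\ge1$ their law is proportional to $q_\alpha(x_j)q_\beta(y_j)e^{\vartheta\psi(x_j,y_j)}$.

**The networks lie in the class.** Given $(\alpha,\beta)$ and all other variables, each variable takes each of the values $\pm1$ with probability at least $e^{-2\vartheta}/4\ge1/5$. Averaging over $(\alpha,\beta)$ preserves this bound. With uniform reference measures on $\{\pm1\}$, the network is $(2/5,4)$-unbiased.

An edge of $G$ forces $a_\beta\ge a_\alpha$, and $\Lambda\ge4h^6$, so $\Omega_{\alpha\beta}\le1$. As $M\to\infty$, the average $\bar\Omega$ of these weights converges in probability to $\mathbb E\Omega\ge\frac\rho2(2h^5+1)^{-2}$. Compare the law of $((\alpha,X),(\beta,Y))$ with the product law that has uniform $\alpha,\beta,x_0,y_0$ and has $x_j\sim q_\alpha$, $y_j\sim q_\beta$. Data processing and the chain rule give
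$$I\le\log(1/\bar\Omega)+\log4+k\vartheta^2/2 .$$
Thus $e^I\le Cnh^{10}$ with probability tending to one as $M\to\infty$.

**Reduction to the sampled subgraph.** We bound the total variation distance between the two laws of the sample, averaged over the random network. Let $(\alpha_i,\beta_i)_{i\le n}$ be the sampled vertices and $G_{ij}=G_{\alpha_i\beta_j}$.

For fixed $n$, the weights $\Omega$ are bounded above and below uniformly in $M$. So as $M\to\infty$, the sampled vertices are distinct with probability tending to one. By dominated convergence, their levels, signs and edges converge in law to the prior tilted by $\prod_i\Omega_{\alpha_i\beta_i}/\mathbb E\Omega$. In this limit the $n$ pairs, together with $G_{ii}$, are i.i.d. Given them, the $G_{ij}$ with $i\ne j$ are independent and follow (8).

The labels reveal nothing beyond $(G_{ij})$. To see this, start from unconditioned uniform labels and fix linearly independent values for those of the sampled vertices. Reveal the other left labels, and then the other right labels. A uniform vector has independent uniform inner products with any linearly independent family. So as $M'\to\infty$, the inner products outside the sampled submatrix become uniform, uniformly over the fixed values. By Bayes' rule, the law of the sampled labels given all of $G$ is arbitrarily close to their law given only $(G_{ij})$.

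The coordinates $j\ge1$ are generated from the labels in the same way under both hypotheses. It therefore suffices to compare the joint laws of $(G_{ij})$ and $(x_0^{(i)},y_0^{(i)})_{i\le n}$.

**The diagonal.** Relative to the event $\{G_{ii}=1,\ a_{\alpha_i}=a_{\beta_i}\}$, the tilted mass of its complement is
$$O\big(e^{-h}+h^5\rho^{-1}e^{-2h^6}\big)=o(1/n).$$
We may thus condition on this event for every $i$, at cost $o(1)$. The common levels $a_i$ are then i.i.d. with law proportional to $\gamma$, and independent of the signs. Removing the truncation $|a_i|\le h^5$ costs $O(ne^{-h^2/2})=o(1)$.

Under the null, $\chi(0)=1$ forces $\zeta_{\alpha_i}=\zeta_{\beta_i}$, with a uniform common value. Averaging over it shows that $(x_0,y_0)$ has law $\frac14(1+\frac14x_0y_0)$. This is also its law under the alternative. It remains to show that, for any fixed signs, the law of $(G_{ij})_{i\ne j}$ is close to its law with zero signs.

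**The off-diagonal.** Generate (8) in two rounds. Declare each ordered pair $i\ne j$ a *candidate* with probability $\rho$, independently of everything else. Then retain a candidate with probability
$$\tfrac12\big(\mathbf 1\{a_j\ge a_i\}+\zeta_{\alpha_i}\zeta_{\beta_j}\chi(a_j-a_i)\big).$$
View the candidates as an undirected multigraph on $\{1,\dots,n\}$. It contains a cycle with probability at most $\sum_{l\ge2}(2\rho n)^l<0.02$. By Cayley's formula, it contains a tree on $h$ vertices with probability at most
$$\binom nh h^{h-2}(2\rho)^{h-1}\le10n(e/10)^h=o(1).$$

Fix a candidate forest whose components have fewer than $h$ vertices. Delete the $\chi$ term from one candidate $(i,j)$ at a time. Let $\mathcal U$ be the component of $j$ after removing this candidate, so $i\notin\mathcal U$. Condition on the levels outside $\mathcal U$ and on all level differences inside $\mathcal U$. This fixes the retention probability of every other candidate.

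Under this conditioning, $a_j-a_i$ is a discrete Gaussian of scale $h^4/\sqrt{|\mathcal U|}\ge2h^3$. By Lemma 4, the deletion changes the joint law of the retained edges by at most $2^{-h}$. There are fewer than $n$ candidates, and $n2^{-h}=o(1)$.

The two averaged laws of the sample are therefore within total variation $0.02+o(1)$. A test that succeeds with probability $2/3$ throughout the class would force a distance of at least $1/3-o(1)$. ∎
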